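# Decentralized Stochastic Control with Bounded Memory: Optimal Discounted Strategies for Mixing Systems Are Almost Always Eventually Periodic

Claude

*Autonomous unpublished manuscript*

**Abstract.** When controllers have bounded memory, the common information approach reduces discounted optimal control to a deterministic dynamic program. Its solution is an infinite sequence of control laws, which need not have a finite implementation. We show that this difficulty is exceptional. Fix any finite system whose state, memory contents included, mixes under all control laws. Consider all discount factors and all cost functions of this state and the actions. Outside a closed set of Hausdorff codimension at least one, every optimal strategy is eventually periodic, up to exchanging control laws with identical effect. The value function then has finitely many linear pieces. For a fixed system, if the cost and the discount factor are drawn uniformly from a compact box, an exact solution is found with probability $1-\eta$ in a number of arithmetic operations polynomial in $1/\eta$. The periodicity result extends to discounted problems with finitely many priced actions and exponentially fading memory, such as sensor scheduling for stable linear systems. It can fail on a set of positive measure if one controller recalls its last action without noise.

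**Index Terms.** Decentralized control, finite memory, common information, periodic strategies, smoothed analysis.

## I. Introduction

A finite discounted Markov decision process has a time-invariant optimal strategy, so an infinite-horizon problem has a finite solution. Nayyar, Mahajan and Teneketzis [1] proved a decentralized counterpart. They introduced a coordinator who knows the shared memory and prescribes how each controller should use its local data. The optimal prescription is a time-invariant function of the coordinator's belief.

They also pointed out a limitation [1, Sec. V]. Without a shared memory, the belief is a deterministic sequence and serves only as a clock. The resulting control laws may change at every step. The same is true when the shared memory is finite, since its contents can be treated as local data. Dynamic programs of this kind go back to Witsenhausen [2] and Sandell [3], and they arise in real-time communication [4].

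Thus the optimal design for controllers with a few bits of memory may require an infinite table. Even comparing its cost with a threshold is undecidable [5]. Periodic strategies are a practical substitute and can outperform time-invariant ones [6]. We ask whether they are typically *exactly* optimal.

Exact finite solutions are known in special situations. Sondik [7] obtained piecewise linear value functions for finitely transient policies, but that is a condition on the solution. For scalar Kalman filtering with costly observations, Dance and Silander [8] showed that optimal schedules are described by mechanical words, which may be periodic or aperiodic. In higher dimensions, periodic schedules approximate the optimal average cost [9].

Two lines of work in dynamical systems are closer to ours. The first concerns long-run averages. Hunt and Ott [10] conjectured that optimal orbits are periodic for almost every parameter in typical families. Contreras [11] proved periodicity for topologically generic Lipschitz objectives, and Bochi and Zhang [12] proved a probabilistic version for super-continuous objectives. Both perturb the objective in an infinite-dimensional space. A finite control problem has only finitely many parameters.

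The second line shows that typical piecewise contractions are asymptotically periodic [13]–[15]. These results exploit a given partition of the state space to control the number of itineraries. In optimal control, the partition is determined by the unknown value function. It moves with the parameters and has no a priori finite description.

### A. Why a Clock Is Needed, and Why a Finite One Suffices

Consider one controller with no observations and with binary state and action. The next state equals the action with probability $3/4$. The cost is one when the action matches the current state, and zero otherwise. After the first step, a constant action costs $3/4$ per step, while alternation costs $1/4$. So a clock helps.

Now suppose that an optimal sequence in some problem is not eventually periodic. For every $n$, some block of $n$ decisions must occur twice with different successors. If the system forgets its past, the beliefs after the two occurrences are exponentially close. Two different continuations must then have almost the same cost.

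For a fixed block and fixed continuations, such a near tie is exponentially unlikely under random parameters. However, there are exponentially many choices, and a union bound fails.

Our main idea is to count *pairs* of nearly optimal sequences. If these sequences are numerous, many pairs share a long prefix and then diverge. Each such pair forces a near tie. For most parameters, the growth rate of their number must therefore drop by a fixed amount when the time scale is multiplied by a constant. After boundedly many drops, the union bound applies.

### B. Contributions of the Paper

For every finite system satisfying a mixing assumption, we prove that optimal strategies are eventually periodic outside a closed set of costs and discount factors of codimension at least one (Theorem 1). The mixing may be arbitrarily slow, and the discount factor arbitrarily close to one. For a fixed system, we give polynomial tail bounds on the period and on the work needed for an exact solution (Theorem 2). We extend periodicity to problems with fading memory (Theorem 3). Finally, we show that mixing of the plant alone, without its memories, is insufficient (Theorem 4).

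### C. Notation

Subscripts index time and superscripts index controllers. A *word* is a finite sequence, $|w|$ is its length, and $w_{a:b}=(w_a,\dots,w_b)$. Juxtaposition denotes concatenation. For a set $W$ of words, $W^j$ is the set of concatenations of $j$ of them. Distributions are row vectors. Unless indicated otherwise, norms and balls refer to the maximum norm. Logarithms are natural.

### D. Organization

Section II gives the model and Section III proves the main results. Section IV generalizes them. Section V treats systems that do not forget, and Section VI concludes.

## II. Problem Formulation

### A. Basic Model: Controllers with Bounded Memory

*1) The dynamic system.* There are $N$ controllers, and all variables take values in finite sets. The state $X_t\in\mathcal X$ consists of the plant state and the contents of all memories. It has initial distribution $\pi_1$ and transition kernel $P(x'\mid x,u)$, where $u=(u^1,\dots,u^N)\in\mathcal U$.

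*2) Data available at the controllers.* The vector $Y_t=(Y^1_t,\dots,Y^N_t)$ is drawn from a kernel $O(\cdot\mid X_t)$ with fresh noise. The component $Y^i_t$ contains the current observation of controller $i$ and the memories it can read. Its action is $U^i_t=\gamma^i_t(Y^i_t)$.

Following [1], call $\gamma=(\gamma^1,\dots,\gamma^N)$ a *prescription*. Define
$$
K_\gamma(u\mid x)=\sum_{y:\,\gamma(y)=u}O(y\mid x),\qquad
P_\gamma(x,x')=\sum_u K_\gamma(u\mid x)P(x'\mid x,u).
$$
Prescriptions with the same $K_\gamma$ have identical effects on states and actions. We identify them, and write $\Gamma$ for the resulting finite set. We assume $|\Gamma|\ge2$. A *strategy* is a sequence $\gamma_1,\gamma_2,\dots$ in $\Gamma$.

**Assumption 1 (Mixing).** For some $k$, every product $P_{\gamma_1}\cdots P_{\gamma_k}$ has all entries positive.

*3) The optimization problem.* Let $p=|\mathcal X||\mathcal U|$, and regard a cost function as a vector $l\in\mathbb R^p$.

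**Problem 1.** Given $l$ and $\beta\in(0,1)$, find a strategy that minimizes
$$
\mathbb E\Big[\sum_{t\ge1}\beta^{t-1}l(X_t,U_t)\Big].
$$

The system is fixed throughout. Only the parameter $\xi=(l,\beta)$ varies.

A strategy is *eventually periodic* if it has the form $vwww\cdots$ for words $v,w$. Such a strategy is implemented by time-invariant controllers, each with a counter having $|v|+|w|$ states. The least possible $|v|+|w|$ is its *clock size*.

### B. Special Cases: The Models

*1) Memoryless controllers.* If all transition probabilities are positive, Assumption 1 holds with $k=1$ for any observation kernel. This includes unobserved Markov decision processes with positive transitions.

*2) Finite windows, with or without sharing.* Suppose a plant $S_t$ has positive transition probabilities, and its measurement vector $Z_t$ has positive conditional probabilities. Put $X_t=(S_t,Z_{t-d:t})$, and let each controller read any fixed subset of the entries of $Z_{t-d:t}$. Assumption 1 holds with $k=d+1$. This includes delayed sharing of observations through a finite buffer.

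*3) Noisy registers.* Suppose the plant has positive transition probabilities and the controllers write to finite registers, private or shared. Suppose also that each write independently produces each possible value with positive probability, however small. Then Assumption 1 holds with $k=1$.

In the last two cases, the cost functions under consideration may depend on the memory contents.

## III. Main Results

The proof has five stages.

1. Pass to the coordinator's problem and record three properties of it.
2. Show that a given fork between nearly optimal sequences is unlikely.
3. Show that the growth rate of these sequences drops from one scale to the next.
4. Iterate until no fork remains.
5. Translate the conclusion to the basic model.

Stages 2–4 use only the three properties from Stage 1.

### Stage 1: The coordinated system

As in [1], the distribution of $X_t$ evolves by $\pi_{t+1}=\pi_tP_{\gamma_t}$. Write $\pi w$ for the distribution reached from $\pi$ under a word $w$. The expected stage cost is
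$$
r_l(\pi,\gamma)=\langle l,\phi(\pi,\gamma)\rangle,\qquad
\phi(\pi,\gamma)(x,u)=\pi(x)K_\gamma(u\mid x).
$$
Let $\mathcal B$ be the set of all $\pi w$ with $|w|=k$. Every trajectory is in $\mathcal B$ from time $k+1$ on. Fix a box
$$
\Omega=[-\Lambda,\Lambda]^p\times[0,\bar\beta],\qquad \Lambda>0,\quad 0<\bar\beta<1.
$$

**Lemma 1.** There are $B,\sigma>0$ and $\rho\in[\bar\beta,1)$ such that the following hold for all $\|l\|\le\Lambda$, all $\pi,\pi'\in\mathcal B$, all prescriptions and all words $w$.

- **(P1)** $r_l=r_0+\langle l,\phi\rangle$, where $|r_l|\le B$ and $\|\phi\|\le B$.
- **(P2)** $|r_l(\pi w,\gamma)-r_l(\pi'w,\gamma)|\le B\rho^{|w|}$.
- **(P3)** $\|\phi(\pi,\gamma)-\phi(\pi,\gamma')\|\ge\sigma$ whenever $\gamma\ne\gamma'$.

*Proof.* Property (P1) holds with $r_0=0$. Let $\epsilon\in(0,1)$ be a lower bound on the entries of the products in Assumption 1. Then
$$
\|\pi w-\pi'w\|_1\le2(1-\epsilon)^{\lfloor |w|/k\rfloor},
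$$
which gives (P2). Every entry of every $\pi\in\mathcal B$ is at least $\epsilon$. Since the finitely many kernels $K_\gamma$ are distinct, (P3) follows. ∎

For a finite or infinite sequence $w$, define
$$
J_\xi(\pi,w)=\sum_{t=1}^{|w|}\beta^{t-1}r_l(\pi w_{1:t-1},w_t).
$$
Let $V_\xi(\pi)$ be its infimum over infinite sequences. Define the *gap*
$$
G_\xi(\pi,\gamma)=r_l(\pi,\gamma)+\beta V_\xi(\pi\gamma)-V_\xi(\pi).
$$
Bellman's equation says that $\min_\gamma G_\xi(\pi,\gamma)=0$. Telescoping gives
$$
J_\xi(\pi,w)+\beta^{|w|}V_\xi(\pi w)-V_\xi(\pi)
=\sum_{t=1}^{|w|}\beta^{t-1}G_\xi(\pi w_{1:t-1},w_t).\tag{1}
$$
So optimal sequences exist. For $\beta>0$, they are exactly the sequences whose gaps all vanish.

Two further facts will be used. By (P2), for $\pi,\pi'\in\mathcal B$ and any word $u$,
$$
|J_\xi(\pi u,w)-J_\xi(\pi'u,w)|\le\frac{B\rho^{|u|}}{1-\rho},\tag{2}
$$
and the same bound holds for $V_\xi$. By (P1), the derivatives of $J_\xi$ with respect to $\xi$ are uniformly bounded on $\Omega$. Hence $J_\xi$, $V_\xi$ and $G_\xi$ have a common Lipschitz constant $H$ in $\xi$, independent of their other arguments.

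### Stage 2: Forks and near ties

Let $L_n(\xi,\delta)$ be the set of words $w\in\Gamma^n$ for which some $\pi\in\mathcal B$ satisfies
$$
G_\xi(\pi w_{1:t-1},w_t)\le\delta,\qquad t=1,\dots,n.
$$
This set is nonempty. Every block of $m$ consecutive letters of such a word belongs to $L_m(\xi,\delta)$. Also,
$$
L_n(\xi',\delta)\subset L_n(\xi,\delta+H\|\xi-\xi'\|).\tag{3}
$$

A *fork of depth $n$* is a triple $f=(u,v,v')$ of words of length $n$ with $v_1\ne v'_1$. It is *$\delta$-open at $\xi$* if both $uv$ and $uv'$ belong to $L_{2n}(\xi,\delta)$.

Define $\operatorname{ord}(\xi)$ as the least $n\ge1$ for which no fork of depth $n$ is $\rho^n$-open at $\xi$. It is infinite if there is no such $n$.

Fix $\pi_*\in\mathcal B$. For a fork $f$ of depth $n$, put
$$
\Delta_f(\xi)=J_\xi(\pi_*u,v)-J_\xi(\pi_*u,v'),\qquad
T_f=\{\xi\in\Omega:|\Delta_f(\xi)|\le C_1\rho^n\},
$$
where $C_1=2(1+3B)/(1-\rho)$.

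**Lemma 2.** If $f$ has depth $n$ and is $\rho^n$-open at $\xi$, then $\xi\in T_f$.

*Proof.* Let $\pi$ witness $uv\in L_{2n}(\xi,\rho^n)$. By (1),
$$
|J_\xi(\pi u,v)-V_\xi(\pi u)|\le(1+B)\rho^n/(1-\rho).
$$
Applying (2) to both terms gives $|J_\xi(\pi_*u,v)-V_\xi(\pi_*u)|\le C_1\rho^n/2$. The same bound holds for $v'$. ∎

The value function does not appear in $\Delta_f$, which is a polynomial in $\xi$. We estimate $T_f$ with the following standard fact, proved in Appendix A. Estimates of this type underlie the transversality method for self-similar sets [16], [17].

**Lemma 3.** There are $\nu\ge1$ and $C_0$, depending only on $B,\sigma,\bar\beta$, with the following property. Let $a$ be a polynomial with coefficients of modulus at most $2B$ and with $|a(0)|\ge\sigma$. For $0<\delta\le1$, the set $\{\beta\in[0,\bar\beta]:|a(\beta)|\le\delta\}$ is covered by at most $\nu$ intervals of length $C_0\delta^{1/\nu}$.

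Until the end of Stage 4, fix a Borel probability measure $\mu$ on $\Omega$ such that, for some $A$ and some $s\in(0,1]$,
$$
\mu(\text{any ball of radius }r)\le Ar^{p+s}\quad\text{for all }r>0.\tag{4}
$$
The uniform distribution satisfies (4) with $s=1$. Other values of $s$ will give the dimension bound.

**Lemma 4.** There are $C_2,\kappa>0$ such that $\mu(T_f)\le C_2e^{-\kappa n}$ for every $n$ and every fork $f$ of depth $n$.

*Proof.* By (P1),
$$
\Delta_f(l,\beta)=a_0(\beta)+\sum_{i=1}^p l_i\,a_i(\beta),
$$
where $a_1,\dots,a_p$ have coefficients bounded by $2B$. By (P3), $|a_i(0)|\ge\sigma$ for some $i\ge1$. Put $r=\rho^n$ and split $T_f$ into two parts.

First consider the points with $|a_i(\beta)|\le r^{s/2}$. By Lemma 3, they lie in at most $\nu$ slabs of thickness $\ell=C_0r^{s/(2\nu)}$. Each slab is covered by $O(\ell^{-p})$ balls of radius $\ell$. By (4), this part has measure $O(r^{s^2/(2\nu)})$.

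For the other part, partition the range of the $p$ coordinates other than $l_i$ into $O(r^{-p})$ cells of diameter at most $r$. Suppose the column above a cell contains $\xi^0\in T_f$ with $|a_i(\beta^0)|>r^{s/2}$. Let $\xi\in T_f$ lie in the same column. Replacing its coordinates other than $l_i$ by those of $\xi^0$ changes $\Delta_f$ by at most $2Hr$. Therefore
$$
|l_i-l_i^0|\le(2C_1+2H)\,r^{1-s/2}.
$$
Within this column, $T_f$ is covered by $O(r^{-s/2})$ balls of radius $r$. The second part thus has measure $O(r^{-p-s/2}r^{p+s})=O(r^{s/2})$.

All constants are independent of $f$ and $n$. Take $\kappa=s^2\log(1/\rho)/(2\nu)$. ∎

### Stage 3: The growth rate drops

For each $m$, choose a finite set $\Omega_m\subset\Omega$ that comes within distance $\rho^m/H$ of every point of $\Omega$, with
$$
|\Omega_m|\le C_3\rho^{-(p+1)m}.
$$
Let $\xi_m$ be a nearest point of $\Omega_m$ to $\xi$, and define
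$$
W_m(\xi)=L_m(\xi_m,2\rho^m),\qquad h_m(\xi)=\frac1m\log|W_m(\xi)|.
$$
Then $0\le h_m\le\log|\Gamma|$, and $W_m$ takes at most $|\Omega_m|$ different values. By (3),
$$
L_m(\xi,\rho^m)\subset W_m(\xi)\subset L_m(\xi,3\rho^m).\tag{5}
$$

**Proposition 1.** There is an integer $R\ge1$ with the following property. For every $m\ge1$ there is a Borel set $\mathcal E_m$ with $\mu(\mathcal E_m)\le e^{-m}$ such that, for $\xi\in\Omega\setminus\mathcal E_m$:

- (a) if $h_m(\xi)\le\kappa/6$, then $\operatorname{ord}(\xi)\le Rm$;
- (b) if $h_m(\xi)>\kappa/6$, then $h_{3Rm}(\xi)\le h_m(\xi)-\kappa/40$.

*Proof.* Choose $R$ so large that, for all $m\ge1$ and $n=Rm$,
$$
C_2C_3\rho^{-(p+1)m}e^{-\kappa n/2}\le e^{-m},\qquad
3\rho^{2n}\le1,\qquad
\frac{\log2}{6n}\le\frac{\kappa}{360}.\tag{6}
$$
For each possible value $W$ of $W_m$, we discard a Borel set of measure at most $C_2e^{-\kappa n/2}$. Their union is $\mathcal E_m$, and (6) bounds its measure.

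Fix $W$ and put $D=W^R\subset\Gamma^n$. Suppose $W_m(\xi)=W$. Then $|D|=e^{nh_m(\xi)}$. Cutting words into blocks of length $m$ and using (5) gives
$$
L_{jn}(\xi,\rho^n)\subset D^j,\qquad j=2,3.\tag{7}
$$

*Case (a): $|D|\le e^{\kappa n/6}$.* Discard $T_f$ for every fork $f$ whose three words lie in $D$. By Lemma 4, the discarded measure is at most $C_2|D|^3e^{-\kappa n}\le C_2e^{-\kappa n/2}$. By (7) and Lemma 2, no fork of depth $n$ is $\rho^n$-open at a remaining $\xi$ with $W_m(\xi)=W$.

*Case (b): $|D|>e^{\kappa n/6}$.* Consider all ordered pairs
$$
(uvw,\;uv'w'),\qquad u,v,w,v',w'\in D,\quad v\ne v'.
$$
The two words first differ at a position $t\in\{n+1,\dots,2n\}$. Their $n$ letters before $t$, and their $n$ letters starting at $t$, form a fork $f$ of depth $n$.

Let $Z(\xi)$ count the pairs for which $\xi\in T_f$. There are at most $|D|^5$ pairs, so Lemma 4 gives $\int Z\,d\mu\le C_2|D|^5e^{-\kappa n}$. Discard the set where
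$$
Z(\xi)>|D|^5e^{-\kappa n/2}.
$$
By Markov's inequality, its measure is at most $C_2e^{-\kappa n/2}$.

Take a remaining $\xi$ with $W_m(\xi)=W$, and let $S=W_{3n}(\xi)$. By (5)–(7),
$$
S\subset L_{3n}(\xi,\rho^n)\subset D^3.
$$
By the Cauchy–Schwarz inequality, at least $|S|^2/|D|$ ordered pairs of words in $S$ share their first block. At most $|D|^4$ of these also share their second block. For each of the others, the associated fork is $\rho^n$-open at $\xi$. By Lemma 2, that pair is counted by $Z(\xi)$. Hence
$$
\frac{|S|^2}{|D|}\le|D|^4+|D|^5e^{-\kappa n/2},
\qquad\text{and so}\qquad
|S|^2\le2|D|^6e^{-\kappa n/6}.
$$
Taking logarithms and dividing by $6n$ yields
$$
h_{3n}(\xi)\le h_m(\xi)-\frac\kappa{36}+\frac{\log2}{6n}\le h_m(\xi)-\frac\kappa{40}.\qquad∎
$$

### Stage 4: No fork remains

**Proposition 2.** There are $C_4,c>0$ such that, for every $n$, we have $\operatorname{ord}(\xi)\le n$ outside a Borel set of $\mu$-measure at most $C_4e^{-cn}$.

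*Proof.* Let $j_*=\lceil40\log|\Gamma|/\kappa\rceil$. Given $m\ge1$, put $m_j=(3R)^jm$ and discard $\mathcal E_{m_0},\dots,\mathcal E_{m_{j_*}}$. Their total measure is at most $(j_*+1)e^{-m}$.

For a remaining $\xi$, case (b) of Proposition 1 cannot occur at all these scales, since it would give $h_{m_{j_*+1}}(\xi)<0$. So case (a) occurs at one of them, and
$$
\operatorname{ord}(\xi)\le R(3R)^{j_*}m.
$$
Take $c=1/(R(3R)^{j_*})$ and $m=\lfloor cn\rfloor$. Enlarging $C_4$ covers the case $cn<1$. ∎

Call $\xi\in\mathbb R^p\times(0,1)$ *regular* if, for some $n$ and some $\delta>0$, no fork of depth $n$ is $\delta$-open at $\xi$. This notion does not depend on $\Omega$. Let $\mathcal N$ be the set of parameters that are not regular.

**Proposition 3.** The set $\mathcal N$ is closed in $\mathbb R^p\times(0,1)$ and has Hausdorff dimension at most $p$.

*Proof.* The regular set is open by (3). If $\mathcal N$ had dimension greater than $p$, then so would its intersection with some compact box $[-\Lambda,\Lambda]^p\times[\beta_0,\bar\beta]$, where $\beta_0>0$.

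Frostman's lemma [18] states that a compact set of dimension greater than $\alpha$ carries a probability measure giving mass $O(r^\alpha)$ to every ball of radius $r$. We would therefore obtain a measure on $\mathcal N\cap\Omega$ satisfying (4). But $\operatorname{ord}=\infty$ on $\mathcal N\cap\Omega$, which contradicts Proposition 2. ∎

### Stage 5: Structural result and exact solution for the basic model

**Theorem 1 (Eventual periodicity).** Suppose Assumption 1 holds. There is a relatively closed set $\mathcal N\subset\mathbb R^p\times(0,1)$, of Hausdorff dimension at most $p$, such that the following statements hold for every $(l,\beta)\notin\mathcal N$.

1. There are an integer $n$ and a map $\psi:\Gamma^n\to\Gamma$ such that every optimal strategy, for every initial distribution, satisfies
$$
\gamma_t=\psi(\gamma_{t-n:t-1}),\qquad t>k+n.\tag{8}
$$
The same $n$ and $\psi$ work for all nearby parameters.
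2. Every optimal strategy is eventually periodic, with clock size at most $k+|\Gamma|^n$.
3. The value function is the minimum of at most $|\Gamma|^{k+n}$ linear functions of the initial distribution.

In particular, these statements hold on an open dense set of full Lebesgue measure.

*Proof.* Take $\mathcal N$ from Proposition 3, and let $n,\delta$ witness the regularity of $\xi$. For $u\in\Gamma^n$, all words $v$ with $uv\in L_{2n}(\xi,\delta)$ have the same first letter. Call it $\psi(u)$, choosing arbitrarily if there is no such $v$.

An optimal strategy has zero gaps, and its trajectory is in $\mathcal B$ from time $k+1$ on. Its blocks of length $2n$ starting at or after that time lie in $L_{2n}(\xi,0)$. This proves (8). For nearby $\xi'$, (3) gives $L_{2n}(\xi',0)\subset L_{2n}(\xi,\delta)$, so the same map works.

Under (8), successive windows of length $n$ evolve by a fixed map on the finite set $\Gamma^n$. This proves statement 2.

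Finally, at most $|\Gamma|^{k+n}$ strategies satisfy (8). Each has a cost that is linear in $\pi_1$, which proves statement 3. ∎

The dimension bound is sharp. With one state and two actions, every sequence is optimal on the hyperplane where the two costs agree.

**Theorem 2 (Exact solution).** Suppose Assumption 1 holds, and fix $\Omega$. There are an algorithm and a constant $C$, depending only on the system and $\Omega$, with the following properties.

1. Whenever the algorithm stops on $(l,\beta)\in\Omega$ with $\beta>0$, it returns finitely many eventually periodic strategies and their exact cost vectors. For every initial distribution, one of these strategies is optimal.
2. Let $(l,\beta)$ be uniform on $\Omega$, and let $\eta\in(0,1)$. With probability at least $1-\eta$, the algorithm stops within $C\eta^{-C}$ arithmetic operations and comparisons, and every optimal strategy has clock size at most $C\eta^{-C}$.

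*Proof.* Appendix B gives an algorithm satisfying statement 1 that uses $e^{O(\operatorname{ord}(\xi))}$ operations. The proof of Theorem 1 applies with $n=\operatorname{ord}(\xi)$. By Proposition 2, $\operatorname{ord}(\xi)=O(1+\log(1/\eta))$ with probability at least $1-\eta$. ∎

### A. Comparison with the Worst Case

Comparing the optimal discounted cost of an unobserved Markov decision process with a threshold is undecidable [5]. Assumption 1 does not remove this obstruction.

Given an instance, add a mirror copy of the state space with negated costs, and start in the original copy. At each step, jump to a uniformly random state with rational probability $\epsilon\in(0,1-\beta)$. Mass that has jumped contributes zero expected cost. The expected cost at time $t$ is therefore multiplied by $(1-\epsilon)^{t-1}$. With discount factor $\beta/(1-\epsilon)$, every strategy has its original cost, and all transitions are positive.

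Theorem 2 shows that this hardness is unstable in the sense of smoothed analysis [19]. Suppose $(l,\beta)$ is drawn uniformly from any cube of side $\tau$ in $\Omega$. Probabilities increase by a factor of at most $O(\tau^{-p-1})$. For a fixed system, the exact solution is thus found with probability $1-\eta$ in a number of operations polynomial in $1/(\tau\eta)$.

### B. Special Cases: The Results

**Corollary 1.** Consider any model of Section II-B. For almost every discount factor and cost function of $(X_t,U_t)$, adding a finite counter to each controller makes a time-invariant design exactly optimal among all time-varying designs with the given memories.

## IV. Generalizations

### A. Problems with Fading Memory

Let $\mathcal B$ now be any nonempty set. Let each action $\gamma$ in a finite set $\Gamma$ act on it by a map $z\mapsto z\gamma$. A bounded stage cost $r_0$ has *fading memory* if, for some $B_0$ and some $\lambda<1$,
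$$
|r_0(zw,\gamma)-r_0(z'w,\gamma)|\le B_0\lambda^{|w|}
$$
for all $z,z',w,\gamma$. Charge an additional price $l(\gamma)$ for using action $\gamma$.

**Theorem 3.** Fix a bounded stage cost $r_0$ with fading memory. For $(l,\beta)\in\mathbb R^\Gamma\times(0,1)$ outside a relatively closed set of Hausdorff dimension at most $|\Gamma|$, every sequence minimizing
$$
\sum_{t\ge1}\beta^{t-1}\big(r_0(z_t,\gamma_t)+l(\gamma_t)\big),
$$
from any $z_1\in\mathcal B$, is eventually periodic.

*Proof.* Let $\phi(z,\gamma)$ be the unit vector indexed by $\gamma$. Then (P1)–(P3) hold on each box, with $p=|\Gamma|$ and $\sigma=1$. The argument of Section III applies with $k=0$. ∎

### B. Examples of the Generalized Model

*1) Sensor scheduling.* Consider a linear Gaussian system whose matrix $A$ has spectral radius less than one and whose noise covariance is $Q\succ0$. Sensor choice $\gamma$ has information matrix $S_\gamma\succeq0$. The prediction covariance evolves by
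$$
\Sigma\gamma=F_\gamma(\Sigma)+Q,\qquad F_\gamma(\Sigma)=A(\Sigma^{-1}+S_\gamma)^{-1}A^\top.
$$
The stage cost is $\operatorname{tr}\Sigma+l(\gamma)$.

**Corollary 2.** Fix such a system, of any dimension, with finitely many sensor choices. For almost every price vector and discount factor, every optimal schedule from every $\Sigma_1\succ0$ is eventually periodic.

*Proof.* Let $\Sigma_\infty=A\Sigma_\infty A^\top+Q$. For each integer $j\ge1$, the set $\mathcal B_j=\{Q\preceq\Sigma\preceq j\Sigma_\infty\}$ is invariant. Every trajectory enters one of these sets after one step.

On $\mathcal B_j$, boundedness gives $F_\gamma(\Sigma)\preceq\lambda(F_\gamma(\Sigma)+Q)$ for some $\lambda<1$. Also, $F_\gamma$ is monotone, and $F_\gamma(a\Sigma)\preceq aF_\gamma(\Sigma)$ for $a\ge1$. Hence, for $\epsilon\ge0$,
$$
\Sigma\preceq(1+\epsilon)\Sigma'
\quad\Longrightarrow\quad
\Sigma\gamma\preceq(1+\lambda\epsilon)\,\Sigma'\gamma.
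$$
Iterating in both directions proves fading memory. Apply Theorem 3 to each $\mathcal B_j$ and take the union of the exceptional sets. ∎

*2) Finite input sets.* Let $z_{t+1}=Az_t+b_{\gamma_t}$, where $A$ has spectral radius less than one and the stage cost is locally Lipschitz in $z$. In a suitable norm, these maps are contractions and all sufficiently large balls are invariant. By Theorem 3, optimal inputs are eventually periodic for almost all input prices and discount factors.

## V. Systems That Do Not Forget

Assumption 1 concerns the memories as well as the plant. A controller that recalls its last action exactly can preserve a symbol forever. This can destroy periodicity for a set of parameters of positive measure.

Consider two controllers and a plant $S_t=(D_t,E_t)\in\{-1,0,1\}\times\{0,1\}$.

- The variables $E_t$ are i.i.d., with $\mathbb P(E_t=1)=1/4$.
- Controller 1 observes $E_t$, remembers $M_t=U^1_{t-1}$, and chooses $U^1_t\in\{-1,0,1\}$. Initially $M_1=0$.
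- The variable $D_t$ equals $M_t$ with probability $1/2$, and each other value with probability $1/4$, using fresh noise.
- Controller 2 observes nothing and chooses $u_t\in\{-1,1\}$.

All transition probabilities of the plant are positive.

**Theorem 4.** For this system, there is a nonempty open set of cost functions $l(S_t,U_t)$ with the following property. For almost every $l$ in it and every $\beta\in(0,1/2]$, no optimal strategy is eventually periodic.

*Proof.* Averaging over $D_t$ replaces $l$ by a cost $\bar l(m,e,u^1,u)$. The linear map $l\mapsto\bar l$ is invertible. Define $F(m,e,u)=m$ for $m\ne0$, and $F(0,e,u)=-eu$. Take the open set on which $\bar l$ is at distance less than $1/20$ from
$$
-mu+5\cdot\mathbf 1\{u^1\ne F(m,e,u)\}.
$$

The sequence $(u_t)$ is deterministic, so controller 1 can always follow $F$. Compared with doing so, a first deviation loses at least $5-2.1$ immediately. It gains at most $2.1\beta/(1-\beta)\le2.1$ afterwards. Every optimal strategy therefore follows $F$ almost surely.

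The expected stage cost is then $\mathbb E\,c(M_t,u_t)$, for a function $c$ with $|c(m,u)+mu|<1/20$. Put $z_t=\mathbb P(M_t=0)=(3/4)^{t-1}$ and $x_t=\mathbb EM_t$. Then
$$
x_1=0,\qquad x_{t+1}=x_t-z_tu_t/4.
$$
Let $d(m)=c(m,1)-c(m,-1)$, and define
$$
a=\frac{d(-1)-d(1)}2,\qquad b=\frac{d(-1)+d(1)}2,\qquad y_t=\frac{x_t-b/a}{z_t}.
$$
Here $a>1.9$, $|b|<0.1$ and $|d(0)|<0.1$. Direct substitution gives
$$
\mathbb E\,d(M_t)=z_t\big(-ay_t+d(0)-b\big),\qquad y_{t+1}=\frac{4y_t-u_t}{3}.
$$

Reverse the single decision $u_t$, with controller 1 still following $F$. This saves $u_t\,\mathbb E\,d(M_t)$ immediately. It moves mass $z_t/4$ between the memory values $1$ and $-1$, at a discounted future cost of at most $2.1z_t/4$. Optimality therefore requires
$$
u_ty_t\ge-\frac{0.525+0.2}{1.9}>-\frac12.
$$
If $|y_t|\le1$, it follows that $u_ty_{t+1}=(4u_ty_t-1)/3\in[-1,1]$. Since $|y_1|<1$, the sequence $(y_t)$ is bounded. Thus $x_t\to b/a$, that is,
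$$
\frac ba=-\frac14\sum_{t\ge1}(3/4)^{t-1}u_t.
$$
If $(u_t)$ is eventually periodic, the right side is rational. The costs for which $b/a$ is rational lie in countably many hyperplanes. ∎

## VI. Discussion and Conclusions

The coordinator of [1] has a continuum of beliefs, even when the controllers have very little memory. For mixing systems and almost all costs and discount factors, its optimal decisions nevertheless follow a finite recursion. The optimal decentralized design is then a finite-state machine, and it can be computed exactly.

The proof does not describe the optimal decision regions. It uses forgetting to turn a fork into a near tie, and discounting to make each near tie unlikely. Counting pairs then controls the number of forks. This is why the argument works in any dimension.

Three limits remain. The exponent in Theorem 2 can be very large, and no polynomial bound in the size of the system is claimed. The constants in Lemma 3 deteriorate as $\bar\beta\to1$, so average cost is not covered. Finally, an unbounded shared memory turns continuations into decision trees, to which the count in Stage 3 does not apply.

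## Appendix A: Proof of Lemma 3

Fix $\bar\beta<r_1<r_2<1$. On the complex disc $|z|\le r_2$, we have $|a(z)|\le M:=2B/(1-r_2)$.

Let $\zeta_1,\dots,\zeta_j$ be the zeros of $a$ in $|z|<r_1$, counted with multiplicity. Jensen's formula gives
$$
j\le\frac{\log(M/\sigma)}{\log(r_2/r_1)}.
$$
Let $\nu\ge1$ be an integer at least as large as this bound. Factor
$$
a(z)=g(z)\prod_{i=1}^j\frac{r_1(z-\zeta_i)}{r_1^2-\bar\zeta_iz}.
$$
In $|z|<r_1$, the function $g$ is analytic and has no zeros. It satisfies $|g|\le M$ by the maximum principle, and $|g(0)|\ge\sigma$.

Apply Harnack's inequality to the nonnegative harmonic function $\log(M/|g|)$. This gives $|g|\ge c_0>0$ on $|z|\le\bar\beta$, with $c_0$ independent of $a$. Consequently,
$$
|a(\beta)|\ge c_0\prod_{i=1}^j\frac{|\beta-\zeta_i|}{2},\qquad \beta\in[0,\bar\beta].
$$
If $|a(\beta)|\le\delta<c_0$, then $\beta$ lies within $2(\delta/c_0)^{1/\nu}$ of one of these zeros. For $\delta\ge c_0$, the claim holds after enlarging $C_0$. ∎

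## Appendix B: The Algorithm of Theorem 2

The algorithm performs the following steps for $n=1,2,\dots$.

*Step 1: Approximate the gaps.* Let $q$ be the least positive integer with $4B\rho^q/(1-\rho)\le\rho^n/2$. Then $q\le n+O(1)$. Define
$$
\hat G(\pi,\gamma)=\min_{w\in\Gamma^q:\,w_1=\gamma}J_\xi(\pi,w)-\min_{w\in\Gamma^q}J_\xi(\pi,w).
$$
The true gap is the same difference of minima over infinite sequences. Thus $|\hat G-G_\xi|\le\rho^n/4$. By (2), we also have
$$
|G_\xi(\pi y,\gamma)-G_\xi(\pi_*y,\gamma)|\le\rho^n/4
$$
whenever $\pi\in\mathcal B$ and $|y|\ge q$.

*Step 2: Test for forks.* By enumeration, compute the set $\mathcal A$ of words $w\in\Gamma^{2n}$ for which some $y\in\Gamma^q$ satisfies
$$
\hat G(\pi_*y\,w_{1:t-1},w_t)\le\rho^n/2,\qquad t=1,\dots,2n.
$$
The estimates of Step 1 have two consequences. First, $\mathcal A\subset L_{2n}(\xi,\rho^n)$. Second, $\mathcal A$ contains every block of length $2n$ of an optimal strategy that starts after time $k+q$. For the latter, take $y$ to be the preceding $q$ letters.

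If $uv,uv'\in\mathcal A$ for some fork $(u,v,v')$ of depth $n$, go to the next $n$. Otherwise go to Step 3. The second outcome occurs no later than $n=\operatorname{ord}(\xi)$.

*Step 3: Evaluate the candidates.* The set $\mathcal A$ defines a successor map $\psi$, as in the proof of Theorem 1. Every optimal strategy follows it for $t>k+q+n$.

Extend each word of length $k+q+n$ by $\psi$. Each resulting strategy has the form $vww\cdots$ with $|v|+|w|\le k+q+|\Gamma|^n$. Let $\alpha_w$ be the column vector with $J_\xi(\pi,w)=\pi\alpha_w$, and let $P_w$ be the product of transition matrices along $w$. The exact cost vector of $vww\cdots$ is
$$
\alpha_v+\beta^{|v|}P_v\big(I-\beta^{|w|}P_w\big)^{-1}\alpha_w.
$$
Return these strategies and vectors. The list contains every optimal strategy for every initial distribution.

Round $n$ uses $e^{O(n)}$ operations, so the total is $e^{O(\operatorname{ord}(\xi))}$. ∎
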